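# What the Denoising Constraint Enforces: A One-Sided KL Limit for Diffusion-based Constrained Policy Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion-based constrained policy search (DiffCPS) replaces a KL constraint on the policy by a bound on the simplified denoising loss. We ask which constraint on the action distribution this bound imposes, and answer exactly as the number $T$ of diffusion steps grows. In action dimension $d\ge3$, the least excess loss with which the stochastic DDPM sampler can approach a law $\mu$ is
$$\frac{2\log\log T}{T\log(d/2)}\left(\int\pi_b\log_+\frac{\pi_b}{\mu}+o(1)\right),$$
with an explicit correction for Gaussian initialization. The limit keeps only the positive part of the forward KL integrand. We solve the limiting policy search problem in closed form and show that the duality gap vanishes. For every positive budget, the optimal policy sends all the probability it moves to the critic's global maximizer, however far that action is from the data. We also obtain the exact order of training loss that guarantees weak convergence of DDPM. In dimensions one and two this order changes, to $T^{-1/2+o(1)}$ and $(\log T)^{2+o(1)}/T$.

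## 1 Introduction

Offline reinforcement learning must improve on a behavior policy $\pi_b$ without trusting the critic far from the data. Constrained policy search (CPS) does so by bounding a KL divergence between $\pi_b$ and the learned policy (Peters et al., 2010; Peng et al., 2019). A diffusion policy has no tractable density, so DiffCPS (He et al., 2023) bounds the simplified denoising loss $\mathcal L_c$ instead. The justification is that $\mathcal L_c$ approximates the cross entropy up to an additive constant.

This substitution leaves two openings. The loss gives little weight to the last denoising steps. It is also evaluated on noised behavior actions, which can differ from the points the sampler visits. A predictor optimized against a critic is free to exploit both. We therefore ask: **among all noise predictors that generate a given action distribution, what is the smallest denoising loss?**

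The standard path-space analysis of DDPM (Chen et al., 2023; Benton et al., 2024) gives a partial answer. For this loss and schedule, it shows that an excess loss of $o(1/T)$ cannot change the limiting output. It does not identify the true threshold or say what becomes reachable there.

We make three contributions. 1) For $d\ge3$, we find the asymptotic price of every action distribution, including the leading constant. 2) We solve the resulting policy search problem and its dual. 3) We show that dimensions one and two have different thresholds, and locate them up to lower-order factors.

## 2 Preliminaries

**Notation.** Superscripts on actions are diffusion steps. The density of $\mathcal N(0,tI_d)$ is $\varphi_t$, and $\varphi=\varphi_1$. The letter $Z$ denotes a standard Gaussian vector. We write $\Rightarrow$ for weak convergence, $\log_+=\max(\log,0)$, and $\mu_{\rm ac}$ for the density of the absolutely continuous part of $\mu$.

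### 2.1 Constrained Policy Search in Offline RL

Take finitely many states with dataset frequencies $\rho(s)>0$, actions in $\mathbb R^d$, and a fixed critic $Q$. The policy improvement step maximizes
$$J(\mu)=\sum_s\rho(s)\int Q(s,a)\,\mu(da|s).$$
The constraint that DiffCPS aims to impose is a bound on $\sum_s\rho(s)\,\mathrm{KL}(\pi_b(\cdot|s)\|\mu(\cdot|s))$. Until Section 3.3 we fix a state and write $\pi=\pi_b(\cdot|s)$.

### 2.2 Diffusion Model

We use the sampler of Ho et al. (2020) with the schedule of DiffCPS. For fixed $0<\beta_{\min}\le\beta_{\max}$, put
$$\tau_i=\beta_{\min}\frac iT+(\beta_{\max}-\beta_{\min})\frac{i^2}{2T^2},\qquad \bar\alpha_i=e^{-\tau_i},\qquad \alpha_i=1-\beta_i=\frac{\bar\alpha_i}{\bar\alpha_{i-1}}.$$
The forward chain starts at $a^0\sim\pi$ and follows $a^i=\sqrt{\alpha_i}a^{i-1}+\sqrt{\beta_i}Z_i$. Its marginal densities are $p_i$. Given a measurable noise predictor $\epsilon$, the sampler starts at $a^T\sim\varphi$ and follows
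$$a^{i-1}=m_i(a^i)+\sqrt{\beta_i}Z_i,\qquad m_i(x)=\frac1{\sqrt{\alpha_i}}\Big(x-\frac{\beta_i\,\epsilon(x,i)}{\sqrt{1-\bar\alpha_i}}\Big).\tag{1}$$
Its output law is $\mu_T$. The population loss is
$$\mathcal L_c(\epsilon)=\frac1T\sum_{i=1}^T\mathbb E_{a\sim\pi,Z}\big|Z-\epsilon(\sqrt{\bar\alpha_i}a+\sqrt{1-\bar\alpha_i}Z,i)\big|^2.$$
It is minimized by $\epsilon^*(\cdot,i)=-\sqrt{1-\bar\alpha_i}\,\nabla\log p_i$. A bound on $\mathcal L_c$ is therefore a bound on the *excess loss*
$$\mathcal E_T=\mathcal L_c(\epsilon)-\mathcal L_c(\epsilon^*)=\frac1T\sum_{i=1}^T\int|\epsilon(x,i)-\epsilon^*(x,i)|^2p_i(x)\,dx.$$

Since $\tau_T$ does not depend on $T$, the mismatch between $\varphi$ and $p_T$ persists in the limit. The exact reverse chain started from $\varphi$ has output density
$$\tilde\pi(x)=\pi(x)\,\mathbb E_{\rm forward}\big[\varphi(a^T)/p_T(a^T)\,\big|\,a^0=x\big].$$
This density is independent of $T$ and positive exactly where $\pi$ is. All results and proofs also apply to the sampler started from $p_T$, in which case $\tilde\pi=\pi$.

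## 3 Methodology

Section 3.1 describes the cheapest way to change the output. Section 3.2 gives its price, and Section 3.3 solves the policy search problem. Proofs are in Appendix A.

### 3.1 How Cheaply Can a Policy Leave the Data?

This subsection is informal. Measure distance in units of the last noise level, $\sigma\asymp T^{-1/2}$. Suppose that part of the sampler's mass sits on a lattice of spacing $\ell$. After one noise injection, it occupies a fraction of order $\ell^{-d}$ of space. The training distribution does not share this concentration, so the predictor can move that mass a distance $\ell'$ with mean squared displacement only $\ell'^2\ell^{-d}$.

For $d\ge3$, the spacing can thus grow from $\ell$ to almost $\ell^{d/2}$ at negligible cost. It reaches the scale of the action space after
$$K=\frac{\log\log T}{\log(d/2)}$$
steps. The only substantial expense is gathering the mass onto the first lattice while $K$ steps remain. Leaving a fraction $h$ behind costs $\log(1/h)$ in relative entropy, and the loss charges about $2K/T$ per unit of relative entropy at that time.

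### 3.2 The Effective Constraint

**Assumption 3.1.** The behavior law has finite second moment and a bounded, lower semicontinuous density $\pi$.

This assumption is in force throughout. Define
$$D_+(\mu)=\int\pi\log_+\frac{\tilde\pi}{\mu_{\rm ac}}\in[0,\infty],\qquad e_T=\frac{2K}{T}=\frac{2\log\log T}{T\log(d/2)}.$$

**Theorem 3.2.** *Let $d\ge3$ and let $\mu$ be a probability measure on $\mathbb R^d$.*

1. *Every sequence of predictors with $\mu_T\Rightarrow\mu$ satisfies $\liminf\mathcal E_T/e_T\ge D_+(\mu)$.*
2. *Some sequence of predictors satisfies $\mu_T\Rightarrow\mu$ and $\mathcal E_T/e_T\to D_+(\mu)$.*

In other words, $D_+$ is the $\Gamma$-limit of the rescaled loss.

**Corollary 3.3.** *Let $d\ge3$ and impose $\mathcal E_T\le\kappa_T$. If $\kappa_T/e_T\to0$, every feasible sequence satisfies $\mu_T\Rightarrow\tilde\pi$. If $\kappa_T/e_T\to\infty$, every probability measure is the weak limit of a feasible sequence.*

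*Remark 3.4.* When $\tilde\pi=\pi$, the inequality $\log x\le x-1$ gives
$$\max\{\mathrm{TV}(\pi,\mu),\mathrm{KL}(\pi\|\mu)\}\le D_+(\mu)\le\mathrm{KL}(\pi\|\mu)+\mathrm{TV}(\pi,\mu).$$
Under small bounded reweightings of $\pi$, the KL divergence grows quadratically and $D_+$ grows linearly. So no rescaling of the loss recovers the KL constraint.

*Remark 3.5.* Fix $T$. If predictors converge in each $L^2(p_i)$, their losses converge. Their output laws also converge in total variation, because $p_i>0$ and every sampler marginal has a density. Our results therefore hold for any dense class of predictors, such as neural networks of unrestricted width.

### 3.3 Primal-Dual Solution

Now let $\mathcal E_T$ be the $\rho$-average of the excess losses of the states. Define
$$v_T=\sup_{\mathcal E_T\le\kappa e_T}J(\mu_T),\qquad \bar v_T(\lambda')=\sup_\epsilon\big\{J(\mu_T)+\lambda'(\kappa e_T-\mathcal E_T)\big\}.$$

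**Assumption 3.6.** Each $Q(s,\cdot)$ is bounded and continuous, with a global maximizer $a^*(s)$. The gap $\Delta(s,a)=Q(s,a^*(s))-Q(s,a)$ is bounded away from zero outside every neighborhood of $a^*(s)$.

**Theorem 3.7.** *Let $d\ge3$ and $\kappa>0$, and suppose Assumption 3.6 holds. There is a unique $\lambda>0$ with*
$$\sum_s\rho(s)\int\pi_b\log_+\frac{\Delta\tilde\pi}{\lambda\pi_b}\,da=\kappa.\tag{2}$$
*Define*
$$\mu^\kappa(da|s)=\min\Big\{\tilde\pi(a|s),\frac{\lambda\pi_b(a|s)}{\Delta(s,a)}\Big\}da+z(s)\,\delta_{a^*(s)}(da),\tag{3}$$
*where $z(s)$ makes the total mass one. Then $v_T$ and $\bar v_T(\lambda/e_T)$ both converge to $J(\mu^\kappa)$. Every feasible sequence with $J(\mu_T)=v_T-o(1)$ converges weakly to $\mu^\kappa$ at every state.*

*Remark 3.8.* The duality gap closes at a multiplier of order $T/\log\log T$. If the multiplier or a positive excess budget is held fixed instead, Corollary 3.3 shows that $J$ tends to its unconstrained maximum along asymptotically optimal policies.

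## 4 Examples and Extensions

### 4.1 A Two-Mode Bandit

Let $d\ge3$ and $\tilde\pi=\pi$. Suppose that $\pi$ has two separated, compactly supported modes of mass $1/2$, on which the critic equals $0$ and $1$. Give the critic a spurious maximum of height $2$ outside the data.

Under $\mathrm{KL}(\pi\|\mu)\le\kappa$, the optimality conditions put no mass on the spurious maximum until the mode weights reach $(1/3,2/3)$. So for $\kappa\le\frac12\log\frac98$, CPS only shifts mass from the bad mode to the good one.

For the same values of $\kappa$, the policy (3) leaves the good mode unchanged. It moves mass $(1-e^{-2\kappa})/2$ from the bad mode to the spurious maximum.

### 4.2 The Role of the Dimension

**Theorem 4.1.** *Let $d\le2$ and impose $\mathcal E_T\le\kappa_T$. If $\kappa_T/e_T^-\to0$, every feasible sequence satisfies $\mu_T\Rightarrow\tilde\pi$. If $\kappa_T/e_T^+\to\infty$, every probability measure is the weak limit of a feasible sequence. The scales are:*

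| $d$ | $e_T^-$ | $e_T^+$ |
|---|---|---|
| $1$ | $1/(\sqrt T\log T)$ | $\sqrt{\log\log T}/\sqrt T$ |
| $2$ | $\log^2T/(T\log\log T)$ | $\log^2T\,\log\log T/T$ |

## 5 Related Work

**Diffusion Models in RL.** Diffusion-QL (Wang et al., 2023) uses the simplified loss as a penalty, and DiffCPS uses it as a constraint. The duality theory of He et al. (2023) concerns the cross-entropy constraint, whereas Theorem 3.7 concerns the loss itself. Vu et al. (2026) study the expressivity of diffusion policies under a Lipschitz bound on the drift.

**Training Loss and Sampling Error.** The simplified loss is known to weight noise levels differently from the variational bound (Ho et al., 2020; Song et al., 2021; Kingma and Gao, 2023). Giapitzakis et al. (2026) improve on path-space error bounds in continuous time, assuming a score error bounded uniformly over noise levels. Zhou (2026) shows that tail perturbations with small score error can make the moments of discretized samplers diverge. To our knowledge, neither the thresholds above nor the functional $D_+$ has been derived from the denoising loss before.

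The closest construction is that of Li et al. (2024). They round one step of a deterministic sampler to a fine lattice, which destroys total variation accuracy while barely moving the samples. We borrow the rounding idea and iterate it across scales in the presence of noise. Our gathering stage is a Doob transform, motivated by the way small holes produce an absorption term in homogenization (Cioranescu and Murat, 1982).

## 6 Conclusion

For $d\ge3$, the denoising constraint acts at the scale $\log\log T/T$, where it becomes a one-sided KL constraint. It limits how much probability is removed from behavior actions and places no limit on where that probability goes. These results concern the population loss, a fixed critic and expressive predictors as $T\to\infty$. They do not describe what gradient descent finds with a fixed network at $T=5$. The exact scales for $d\le2$ remain open.

## References

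- Bakry, Gentil, Ledoux (2014). *Analysis and Geometry of Markov Diffusion Operators.* Springer.
- Benton, De Bortoli, Doucet, Deligiannidis (2024). Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR.
- Chen, Chewi, Li, Li, Salim, Zhang (2023). Sampling is as easy as learning the score. ICLR.
- Cioranescu, Murat (1982). Un terme étrange venu d'ailleurs. Collège de France Seminar.
- Giapitzakis, Moitra, Risteski, Rohatgi (2026). Error accumulation in reverse diffusion with an imperfect score: beyond path-space analyses. arXiv:2611.23617.
- He, Shen, Zhang, Tan, Wang (2023). DiffCPS: Diffusion-based constrained policy search for offline reinforcement learning. arXiv:2310.05333.
- Ho, Jain, Abbeel (2020). Denoising diffusion probabilistic models. NeurIPS.
- Kingma, Gao (2023). Understanding diffusion objectives as the ELBO with simple data augmentation. NeurIPS.
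- Li, Wei, Chi, Chen (2024). A sharp convergence theory for the probability flow ODEs of diffusion models. arXiv:2408.02320.
- Peng, Kumar, Zhang, Levine (2019). Advantage-weighted regression. arXiv:1910.00177.
- Peters, Mülling, Altün (2010). Relative entropy policy search. AAAI.
- Song, Durkan, Murray, Ermon (2021). Maximum likelihood training of score-based diffusion models. NeurIPS.
- Vu, Xu, Zhang, Zhang (2026). Expressivity and statistical trade-offs in diffusion policy learning. arXiv:2607.07967.
- Wang, Hunt, Zhou (2023). Diffusion policies as an expressive policy class for offline reinforcement learning. ICLR.
- Zhou (2026). Small score and velocity estimation errors do not guarantee Wasserstein convergence in diffusion and flow matching. arXiv:2607.08757.

## Appendix A: Proofs

Constants $c,C>0$ never depend on $T$.

### A.1 Preliminary Estimates

Put $\sigma=\sqrt{\beta_1}$, so that $\sigma^2\asymp1/T$ and $\sigma^2\le\beta_i\le C\sigma^2$. Choosing a predictor is equivalent to choosing the displacements
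$$b_i(x)=(m_i(x)-x)/\sigma.$$
Stars refer to $\epsilon^*$, and $\|\cdot\|_i$ is the norm of $L^2(p_i)$. By (1),
$$T\mathcal E_T=2\sum_iw_ic_i,\qquad c_i=\frac{\sigma^2\|b_i-b_i^*\|_i^2}{2\beta_i},\qquad w_i=\frac{\alpha_i(1-\bar\alpha_i)}{\beta_i}.\tag{4}$$
The schedule gives $ci\le w_i\le i$ and $w_i=i(1+O(i/T))$. Let $P_i$ be the exact reverse kernel of the forward chain, and let $M_i$ be the kernel (1).

**Lemma A.1.** *Let $n=o(T)$.*

*(a) We have $\int\mathrm{KL}(P_i(x,\cdot)\|M_i(x,\cdot))\,p_i(x)dx=c_i+\delta_i$, where the $\delta_i\ge0$ do not depend on the predictor and $\sum_{i\le T}\delta_i\to0$.*

*(b) We have $\sum_{i\le n}\|b_i^*\|_i^2\to0$. Uniformly for $i\le n$, the $p_i$ are bounded and converge to $\pi$ in $L^1$.*

*(c) If $\sum_{i>n}c_i\to0$, the sampler's density $q_n$ at step $n$ converges to $\tilde\pi$ in $L^1$.*

*Proof.* Let $H(\tau)$ and $I(\tau)$ be the entropy and Fisher information, relative to $\varphi$, of the forward law at time $\tau$. We use the standard Ornstein–Uhlenbeck facts that $H'=-I/2$ and that $I$ is nonincreasing (Bakry et al., 2014). Assumption 3.1 gives $H(0)<\infty$. Monotonicity and lower semicontinuity make $H$ continuous at $0$.

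For a law $\nu$ with mean $m$,
$$\mathrm{KL}(\nu\|\mathcal N(u,\beta I_d))=\mathrm{KL}(\nu\|\mathcal N(m,\beta I_d))+|m-u|^2/(2\beta).\tag{5}$$
By Tweedie's formula, $P_i(x,\cdot)$ has mean
$$m_i^*(x)=\sqrt{\alpha_i}\,x+\beta_i\alpha_i^{-1/2}\nabla\log(p_i/\varphi)(x).$$
This gives the decomposition in (a). By the chain rule, the average divergence of $P_i(x,\cdot)$ from $\mathcal N(\sqrt{\alpha_i}x,\beta_iI_d)$ is $H(\tau_{i-1})-H(\tau_i)$. So (5) yields
$$H(\tau_{i-1})-H(\tau_i)=\delta_i+\frac{\beta_i}{2\alpha_i}I(\tau_i).\tag{6}$$
Let $\bar\tau=\max_i(\tau_i-\tau_{i-1})$. Since $\beta_i/\alpha_i\ge\tau_i-\tau_{i-1}$ and $I$ is nonincreasing,
$$\sum_i\delta_i\le H(0)-H(\tau_T)-\frac12\int_{\bar\tau}^{\tau_T}I=H(0)-H(\bar\tau)\to0.$$

For (b), the formula for $m_i^*$ and (6) give $\|b_i^*\|_i^2\le C/T+C(H(\tau_{i-1})-H(\tau_i))$. Sum over $i\le n$. The statements about $p_i$ follow from $\tau_n\to0$.

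For (c), run the exact chain and the sampler from $a^T=y$ to step $n$. By (a), the chain rule and Pinsker's inequality, their total variation distance tends to zero in $L^1(p_T)$. It is bounded, so it also tends to zero in $L^1(\varphi)$.

It remains to treat the exact chain started from $\varphi$. The forward joint density of $(a^n,a^T)$ converges in $L^1$ to that of $(a^0,a^T)$. Reweighting by $(\varphi/p_T)(a^T)$ preserves this convergence, because the weight is a fixed integrable function of a variable with fixed law. Taking first marginals proves (c). ∎

The next lemma limits the benefit of concentrating mass. Start the sampler at a step $n=o(T)$ from $a^n\sim p_n$. Define
$$\xi_i=\sqrt{\beta_i}Z_i/\sigma,\qquad S_n=1,\qquad S_{i-1}=S_i+|b_i(a^i)|+|\xi_i|.$$
Then $|a^i-a^n|\le\sigma S_i$.

Fix a compact subset $F$ of the open set $\{\pi>0\}$. Take $\omega>0$ so small that the closed $2\omega$-neighborhood of $F$ also lies in $\{\pi>0\}$, and let $U$ be the closed $\omega$-neighborhood. Lower semicontinuity gives $p_i\ge c$ on $U$ for all $i\le n$ and large $T$.

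**Lemma A.2.** *The variable $V=\sum_{i=1}^n\mathbf 1_U(a^i)|b_i(a^i)|S_i^{-d/2}$ satisfies $\mathbb EV\le C_{F,\omega}\sum_{i=1}^n\|b_i\|_i$.*

*Proof.* Fix $i$. Let $u_l$ be the density of the law of $a^i$ restricted to $\{2^l\le S_i<2^{l+1}\}$, so that $\sum_{l\ge0}\int u_l=1$. For $i<n$, the law of $a^i$ given $a^n$ is a Gaussian mixture with density at most $\sigma^{-d}$. Hence
$$u_l(x)\le\sigma^{-d}\int_{|y-x|\le2^{l+1}\sigma}p_n(y)\,dy\le C2^{ld}.$$
The bound $u_l\le C2^{ld}$ also holds for $i=n$. It follows that
$$\int\Big(\sum_l2^{-ld/2}u_l\Big)^2\le2C\sum_{l\le l'}2^{-(l'-l)d/2}\int u_{l'}\le C'.$$
By Cauchy–Schwarz, the $i$-th term of $\mathbb EV$ is at most $C(\int_U|b_i|^2dx)^{1/2}\le C_{F,\omega}\|b_i\|_i$. ∎

The set $F$ can carry almost all the mass of $\pi$, and $\omega$ can be arbitrarily small. To prove that $a^0-a^n\to0$ in probability, it therefore suffices to show
$$\Pr(a^n\in F,\ \sigma S_0>\omega)\to0\quad\text{for all such }F,\omega.\tag{7}$$

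### A.2 Theorem 3.2(1)

We prove a form that does not assume convergence of $\mu_T$.

**Proposition A.3.** *Let $d\ge3$, and suppose that $\mathcal E_T/e_T\to\Lambda<\infty$ along a sequence of $T$. There are a subsequence and a measurable $h:\mathbb R^d\to[0,1]$ such that*
$$\int\pi\log\frac1h\le\Lambda,\qquad\liminf\int\psi\,d\mu_T\ge\int\psi h\tilde\pi\tag{8}$$
*for every bounded continuous $\psi\ge0$.*

*Proof.* Put $k=\lfloor K-\sqrt K\rfloor$ and $n=\lceil K^2\rceil$. By (4),
$$\sum_{i\le k}c_i=O(K),\qquad\sum_{k<i\le n}c_i\le\Lambda+o(1),\qquad\sum_{i>n}c_i\to0.\tag{9}$$

*Step 1: the last $k$ steps cannot move a typical point.* Start the sampler at $a^k\sim p_k$ and apply Lemma A.2 with $k$ in place of $n$. By (9), Lemma A.1(b) and Cauchy–Schwarz, $\mathbb EV=O(K)$. So with probability tending to one, $V\le K^2$ and $\max_{i\le k}|\xi_i|\le K^2$.

On this event, if $a^k\in F$ and $\sigma S_i\le\omega$, then $a^i\in U$ and $S_{i-1}\le3K^2S_i^{d/2}$. As long as this recursion applies,
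$$\log S_{i-1}\le\log(3K^2)\sum_{j<k}(d/2)^j\le2\log(3K^2)\,(d/2)^{-\sqrt K}\log T=o(\log T).$$
For large $T$, induction shows that $\sigma S_i$ never exceeds $\omega$. Thus (7) holds, and $a^0-a^k\to0$ in probability.

*Step 2: an entropy bound at each starting point.* Let $M^x$ be the sampler's path law started at $a^n=x$. Let $R^x$ be the path law that uses $P_i$ for $k<i\le n$ and $M_i$ for $i\le k$. The chain rule, Lemma A.1(a) and (9) give
$$\int\mathrm{KL}(R^x\|M^x)\,p_n(x)\,dx=\sum_{k<i\le n}(c_i+\delta_i)\le\Lambda+o(1).\tag{10}$$
Under $R=\int R^xp_n(x)dx$, we have $a^k\sim p_k$, and $a^k-a^n\to0$ in probability because $\tau_n\to0$. By Step 1 there are $\omega_T\to0$ such that $A=\{|a^0-a^n|\le\omega_T\}$ satisfies $R(A)\to1$.

Set $h_T(x)=M^x(A)$. Pass to a subsequence along which $h_T\to h$ weak-$*$ in $L^\infty$. For $\eta\in(0,1)$, the Donsker–Varadhan inequality with test function $\log(\eta+(1-\eta)\mathbf 1_A)$ gives
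$$-\log\big(\eta+(1-\eta)h_T(x)\big)\le\mathrm{KL}(R^x\|M^x)+R^x(A^c)\log(1/\eta).$$
Integrate against $p_n$ and use (10). The left side is bounded, so on that side $p_n$ may be replaced by $\pi$. By convexity, $-\int\pi\log(\eta+(1-\eta)h)\le\Lambda$. Letting $\eta\downarrow0$ proves the first part of (8).

*Step 3: the mass that stays.* For bounded Lipschitz $\psi\ge0$,
$$\int\psi\,d\mu_T\ge\int\psi h_Tq_n-\omega_T\operatorname{Lip}(\psi).$$
By (9) and Lemma A.1(c), the right side tends to $\int\psi h\tilde\pi$. Every bounded continuous $\psi\ge0$ is an increasing limit of such functions. ∎

If $\mu_T\Rightarrow\mu$, then (8) gives $h\tilde\pi\le\mu_{\rm ac}$ almost everywhere. Since also $h\le1$, we obtain $D_+(\mu)\le\Lambda$. Applying this along a subsequence that attains the liminf proves Theorem 3.2(1).

### A.3 Theorem 3.2(2) and Corollary 3.3

Our predictors equal $\epsilon^*$ except in the last $n=O(\log T)$ steps. Hence $q_n\to\tilde\pi$ in $L^1$. When computing the output law, we may take all the last $n$ noise variances to be $\sigma^2$. Indeed, $\beta_i/\sigma^2=1+O(i/T)$, so the two joint laws of the noise have relative entropy $O(n^3/T^2)$.

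**The cascade.** This construction works in every dimension. Fix a cube $W$, a compactly supported law $\nu$, and a bounded Borel map $\Phi$ with $\Phi(Z)\sim\nu$. Take spacings with $\ell_{j+1}\ge2\ell_j$, and let $k$ be the last index with $\sigma\ell_k<1$. Take radii $r_j$ with $\sigma\sum_{j\le k}r_j\le1$ and $r_k<\ell_k/2$. Put
$$B_j=\{x\in W:\operatorname{dist}(x,\sigma\ell_j\mathbb Z^d)\le\sigma r_j\}.$$
Stage $j=0,\dots,k$ is diffusion step $i=k+1-j$. Its mean map $m_i$ is defined as follows.

- Outside $B_j$, it is the identity.
- On $B_j$ with $j<k$, it rounds to a nearest point of $\sigma\ell_{j+1}\mathbb Z^d$.
- On $B_k$, it sends $x$ to $\Phi((x-y)/\sigma)$, where $y$ is the nearest point of $\sigma\ell_k\mathbb Z^d$.

In each case $|b_i|\le C\ell_{j+1}\mathbf 1_{B_j}$. For $j=k$ this uses $\sigma\ell_{k+1}\ge1$. Counting lattice points gives
$$|B_j|\le C(r_j/\ell_j)^d,\qquad\|b_i\|_i^2\le C\ell_{j+1}^2(r_j/\ell_j)^d,\tag{11}$$
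with $C$ independent of the spacings and radii.

Call a point *deep* if its distance from $W^c$ exceeds $\sqrt d+1$. Start from a deep point of $B_0$, and suppose that the standard Gaussian noise of stage $j-1$ has norm at most $r_j$ for each $1\le j\le k$. The total movement before stage $k$ is at most $\sum_{j=1}^k\sigma(\sqrt d\,\ell_j/2+r_j)\le\sqrt d+1$. So the path lies in $B_j$ at every stage $j$, and the last map reads the noise of stage $k-1$. Hence
$$a^0=\Phi(Z)+\sigma Z'\quad\text{except with probability at most }\sum_{j=1}^k\Pr(|Z|>r_j).\tag{12}$$

**The gathering stage.** Let $\langle\cdot\rangle$ denote the average of an $L\mathbb Z^d$-periodic function. We use the Riemann–Lebesgue averaging property
$$\int u(x)g(x/\sigma)\,dx\to\langle g\rangle\int u\qquad(u\in L^1,\ g\text{ bounded and periodic}).\tag{13}$$
For a constant $h\in(0,1]$, define
$$G_t(y)=L^d\sum_{y'\in L\mathbb Z^d}\varphi_t(y-y'),\qquad f_t=f_t^h=h+(1-h)G_t.$$
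Then $\partial_tf=\frac12\nabla^2f$, $\langle f_t\rangle=1$, and $f_t\to1$ uniformly as $t\to\infty$. Integration by parts gives $\frac d{dt}\langle\log f_t\rangle=\frac12\langle|\nabla\log f_t|^2\rangle$. Therefore, for $t_0>0$,
$$\int_{t_0}^\infty\langle|\nabla\log f_t|^2\rangle\,dt=-2\langle\log f_{t_0}\rangle\le2\log(1/h).\tag{14}$$

For $j=N,\dots,1$, consider the Doob kernel $\varphi(y'-y)f_{t+j-1}(y')/f_{t+j}(y)$. It carries the periodic density $f_{t+j}$ to $f_{t+j-1}$, and its mean is $y+\nabla\log f_{t+j}(y)$. We compare it with the unit-variance Gaussian kernel of the same mean.

Put $\mathcal H(t)=\langle f_t\log f_t\rangle$ and $\mathcal I(t)=\langle|\nabla f_t|^2/f_t\rangle$, so that $\mathcal H'=-\mathcal I/2$. Convexity of Fisher information shows that $\mathcal I$ is nonincreasing and that $\mathcal I(t)\le d/t$. By (5), the divergence of the Doob kernel from the Gaussian one, averaged against $f_{t+j}$, is
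$$\mathcal H(t+j-1)-\mathcal H(t+j)-\tfrac12\mathcal I(t+j)\le\tfrac12\big(\mathcal I(t+j-1)-\mathcal I(t+j)\big).$$
These terms sum to at most $d/(2t)$. Let $g(y)$ be the $L^1$ distance between the two $N$-step laws started at $y$. It is bounded and periodic, and the chain rule and Pinsker's inequality give
$$\langle f_{t+N}\,g\rangle\le\sqrt{d/t}.\tag{15}$$

**Reduction to simple targets.** Let $d\ge3$ and $D_+(\mu)<\infty$. Put $h_0=\min(1,\mu_{\rm ac}/\tilde\pi)$ on $\{\pi>0\}$. Approximate $\log(1/h_0)$ in $L^1(\pi)$ by nonnegative step functions $\log(1/h)$ on finitely many disjoint cubes. Then $h\tilde\pi\to h_0\tilde\pi$ in $L^1$. The nonnegative remainder $\mu-h_0\tilde\pi$ can be approximated by compactly supported measures. By a diagonal argument, it suffices to reach
$$\mu=h\tilde\pi+\Big(1-\int h\tilde\pi\Big)\nu$$
with limiting cost at most $\int\pi\log(1/h)$. Here $\nu$ has compact support, $h\in(0,1]$ is constant on each cube, and $h=1$ elsewhere. Choose $W$ so that all points of these cubes are deep.

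**Choice of parameters.** Fix $\eta>0$ and $\theta\in(1,d/2)$. Make the following choices in order, all independently of $T$.

1. Choose $\chi\in(0,1)$ with $d(1-\chi)>2\theta$. Put $t_0=d/\eta^2$, and choose $M_0$ with $\int(\tilde\pi-M_0)_+\le\eta$.
2. Put $\ell_j=L^{\theta^j}$ and $r_j=\ell_j^\chi$. Choose $L\ge e$ so large that $\ell_{j+1}\ge2\ell_j$ and $r_j<\ell_j/2$, and that
$$\sum_{\rm cascade}\|b_i\|_i^2\le\eta,\qquad M_0\sum_j|B_j|\le\eta,\qquad\sum_j\Pr(\sqrt{t_0+1}\,|Z|>r_j)\le\eta.$$
This is possible by (11) and Chebyshev's inequality, since $\sum_j\ell_j^{-\zeta}\to0$ as $L\to\infty$ for each $\zeta>0$.
3. Choose $t\in[t_0,t_0+1]$ with
$$\sum_{j\ge1}\int\pi(x)\big\langle|\nabla\log f_{t+j}^{h(x)}|^2\big\rangle\,dx\le2\int\pi\log\frac1h.\tag{16}$$
Such a $t$ exists because (14) bounds the average of the left side over this interval.
4. Choose $N$ with $\sup|G_{t+N}-1|\le\eta$.

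For large $T$ we have $k\le\log\log T/\log\theta$ and $\sigma\sum_{j\le k}r_j\le(k+1)\sigma^{1-\chi}\le1$. Put $n=k+1+N$. At steps $i=k+1+j$, for $j=N,\dots,1$, use
$$b_i(x)=\big(\nabla\log f_{t+j}^{h(x)}\big)(x/\sigma).$$
Then run the cascade.

**The cost.** Lemma A.1(b), (13) and (16) give
$$\limsup\sum_{i\le n}\|b_i-b_i^*\|_i^2\le2\int\pi\log(1/h)+\eta.$$
By (4), $T\mathcal E_T$ is at most $n$ times this sum. Hence
$$\limsup\frac{\mathcal E_T}{e_T}\le\frac{\log(d/2)}{\log\theta}\Big(\int\pi\log\frac1h+\frac\eta2\Big).\tag{17}$$

**The output.** Let $u$ be the restriction of $\tilde\pi$ to one of the cubes, or to the complement of their union. The gathering stage moves points by $O(\sigma)$ in probability. Up to an error $o(1)$, we may therefore treat $h$ as constant when evolving $u$.

Replacing $u$ by $uf_{t+N}(\cdot/\sigma)$ changes it by at most $\eta\int u$ in $L^1$. Replacing the Gaussian kernels by the Doob kernels then changes the result by at most $\eta\int u+o(1)$, by (13) and (15). The Doob kernels compose to $\varphi_N(y'-y)f_t(y')/f_{t+N}(y)$, so they produce the density $(u*\varphi_{N\sigma^2})f_t(\cdot/\sigma)$. Since $f_t$ is bounded, this is $uf_t(\cdot/\sigma)+o(1)$ in $L^1$.

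Summing over the pieces, the density entering the cascade is within $2\eta+o(1)$ in $L^1$ of
$$h\tilde\pi+(1-h)\tilde\pi\,G_t(\cdot/\sigma).$$

The first part follows a plain Gaussian walk unless it lies in $B_j$ at some stage $j$. Convolution does not increase the supremum of a density, so the mass for which this happens is at most $\int(\tilde\pi-M_0)_++M_0\sum_j|B_j|\le2\eta$. The rest moves by $o(1)$ in probability.

By (13), the second part has mass tending to $1-\int h\tilde\pi$, and at most $\eta+o(1)$ of it lies outside $B_0$. It is supported on deep points. By (12), all but a further $\eta$ of it is delivered as $\Phi(Z)+\sigma Z'$.

Thus $\mu_T$ is within $C\eta+o(1)$ of $\mu$ in bounded Lipschitz distance, for an absolute constant $C$. Let $\eta\downarrow0$ and $\theta\uparrow d/2$ in (17), and take a diagonal sequence. Together with part (1), this proves part (2) when $D_+(\mu)<\infty$.

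Every $\mu$ is a limit of the laws $(1-\eta)\mu+\eta\tilde\pi$, which have $D_+\le\log(1/\eta)$. Another diagonal argument gives part (2) when $D_+(\mu)=\infty$, and also the second claim of Corollary 3.3.

For the first claim, apply Proposition A.3 with $\Lambda=0$ along any subsequence. Then $h=1$ almost everywhere on $\{\pi>0\}$, and (8) implies $\mu_T\Rightarrow\tilde\pi$. ∎

### A.4 Theorem 3.7

The left side of (2) is finite because $\log_+x\le x$. It is continuous in $\lambda$, decreases from $\infty$ to $0$, and is strictly decreasing while positive. So $\lambda$ exists, is unique, and depends continuously on $\kappa$.

Where $\pi_b>0$, the unique minimizer of $\Delta h\tilde\pi+\lambda\pi_b\log(1/h)$ over $h\in[0,1]$ is $h_\lambda=\min\{1,\lambda\pi_b/(\Delta\tilde\pi)\}$. Write $\mathrm{Reg}(\mu)=\sum_s\rho(s)\int\Delta\,d\mu(\cdot|s)$, which is a constant minus $J(\mu)$.

Take any sequence with $\mathcal E_T/e_T$ bounded. Pass to a subsequence, and apply Proposition A.3 at each state with $\psi=\Delta$. This gives
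$$\liminf\Big[\mathrm{Reg}(\mu_T)+\lambda\Big(\frac{\mathcal E_T}{e_T}-\kappa\Big)\Big]\ge\sum_s\rho(s)\int\Big[\Delta h\tilde\pi+\lambda\pi_b\log\frac1h\Big]-\lambda\kappa\ge\mathrm{Reg}(\mu^\kappa).\tag{18}$$
If instead $\mathcal E_T/e_T\to\infty$, the left side is infinite. Hence $\limsup\bar v_T(\lambda/e_T)\le J(\mu^\kappa)$.

For $0<\kappa'<\kappa$, Theorem 3.2(2) gives predictors that are eventually feasible and whose policies converge to $\mu^{\kappa'}$. Letting $\kappa'\uparrow\kappa$ shows that $\liminf v_T\ge J(\mu^\kappa)$. Weak duality, $v_T\le\bar v_T(\lambda/e_T)$, now gives both limits.

For a feasible, asymptotically optimal sequence, equality holds throughout (18). Thus $h=h_\lambda$, and $\int\Delta\,d\mu_T\to\int\Delta h_\lambda\tilde\pi$ at every state.

Let $\psi$ be bounded, continuous and zero near $a^*(s)$. Assumption 3.6 gives $C\Delta\pm\psi\ge0$ for some $C$. Applying (8) to both functions yields $\int\psi\,d\mu_T\to\int\psi\,d\mu^\kappa$. Sums of such functions and constants are uniformly dense in the bounded continuous functions. So every subsequence has a further subsequence converging weakly to $\mu^\kappa$. ∎

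### A.5 Theorem 4.1

**Below $e_T^-$.** Take $n=\lceil\sqrt T/\log T\rceil$ if $d=1$, and $n=\lceil\log^2T\rceil$ if $d=2$. Then $T\mathcal E_T=o(n)$, so (4) and Lemma A.1(c) give $q_n\to\tilde\pi$.

Put $\Psi(S)=\int_1^Su^{-d/2}du$. The quantity $\Psi(\omega/\sigma)$ has order $T^{1/4}$ for $d=1$ and $\log T$ for $d=2$. Start the sampler from $a^n\sim p_n$. Lemmas A.1(b) and A.2, with (4) and Cauchy–Schwarz, give
$$\mathbb EV\le C\sqrt{T\mathcal E_T\log n}+o(\sqrt n)=o(\Psi(\omega/\sigma)).$$

Suppose that $a^n\in F$ and $\sigma S_0>\omega$. Follow $S$ until it first exceeds $\omega/\sigma$. Each of these steps starts in $U$. Split each increment into its drift interval, followed by its noise interval. The drift intervals contribute at most $V$ to $\Psi$. The noise intervals are disjoint and $u^{-d/2}$ is decreasing, so
$$\Psi(\omega/\sigma)\le V+\Psi\Big(1+\sum_{i\le n}|\xi_i|\Big).$$
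By Jensen's inequality, the last term has expectation at most $\Psi(Cn)=o(\Psi(\omega/\sigma))$. Markov's inequality proves (7).

So for each $\omega>0$, the bounded function $x\mapsto M^x(|a^0-x|>\omega)$ tends to zero in $L^1(p_n)$. It then tends to zero in $L^1(\pi)$, in $L^1(\tilde\pi)$, and in $L^1(q_n)$. Hence $\mu_T\Rightarrow\tilde\pi$.

**Above $e_T^+$.** Run the cascade alone, with $\ell_j=2^j$ and $r_j=r=2\sqrt{\log\log T}$. For large $T$, we have $B_0=W$ and $k=O(\log T)$. The failure probability in (12) is at most $ke^{-r^2/2}\to0$. By (4), (11) and Lemma A.1(b),
$$T\mathcal E_T\le Cr^d\sum_{j=0}^k(k+1-j)\,2^{j(2-d)}+o(k).$$
This is $O(r\sqrt T)$ for $d=1$ and $O(r^2\log^2T)$ for $d=2$. Thus $\mathcal E_T=O(e_T^+)$, and the predictors are eventually feasible.

In the limit, all the mass that starts at deep points is delivered with law $\nu$. Let $W$ increase to $\mathbb R^d$ and let $\nu$ approach the desired law. A diagonal sequence completes the proof. ∎
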